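# Below the Arithmetic Mean: Sharper Time Complexities for Asynchronous SGD under Data and System Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahran, Maranjyan and Richtárik (2026) showed that asynchronous SGD finds stationary points of the correct objective when each worker's stepsize is proportional to its computation time. Their theorem requires fixed computation times that divide one another. Its leading term scales with the arithmetic mean of these times, as do the best guarantees for other methods. We improve this result in two ways.

First, we analyze the same method for non-harmonic, time-varying and random computation times. We obtain a smaller bound and prove that it is tight for workers of equal speed.

Second, we show that the leading term itself can be reduced. If local and global smoothness constants are comparable, a method storing $O(\log n)$ extra vectors replaces the arithmetic mean by the power mean of order $1/2$, which can be $\Theta(n)$ times smaller for $n$ workers. This method needs no data similarity, and its guarantee is never worse than that of Malenia SGD, up to a constant. A new lower bound shows that it is optimal among zero-respecting methods up to a factor $O(\log n)$.

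## 1 Introduction

We study $n$ workers and a server that jointly solve

$$\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1n\sum_{i=1}^nF_i(x)\Big\},\tag{1}$$

where the $F_i$ are smooth and possibly non-convex. Only worker $i$ can sample gradients of $F_i$, and one sample takes time about $\tau_i$. We measure the wall-clock time needed to find an $\varepsilon$-stationary point, meaning a random $\bar x$ with $\mathbb E\|\nabla F(\bar x)\|^2\le\varepsilon$. The bounds involve $\tau_{\max}:=\max_i\tau_i$ and the means

$$\tau_H:=\Big(\frac1n\sum_i\frac1{\tau_i}\Big)^{-1}\le\ \tau_{1/2}:=\Big(\frac1n\sum_i\sqrt{\tau_i}\Big)^2\le\ \tau_A:=\frac1n\sum_i\tau_i\le\ \tau_Q:=\Big(\frac1n\sum_i\tau_i^2\Big)^{1/2}.$$

The other parameters are defined in Section 2.

**Table 1.** The leading term of each guarantee is $\Delta\sigma^2/(n\varepsilon^2)$ times the listed coefficient. The constant $L'$ lies between $L$ and $L_{\max}$.

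| Method | Leading coefficient | Computation times | Needs data similarity | Extra vectors |
|---|---|---|---|---|
| Malenia SGD (Tyurin and Richtárik, 2023) | $L\tau_A$ | may vary | no | $O(n)$ |
| Ringleader ASGD (Maranjyan and Richtárik, 2026) | $L'\tau_A$ | may vary | no | $O(n)$ |
| Rescaled ASGD (Mahran et al., 2026) | $L\tau_A$ | fixed, harmonic | yes | none |
| Rescaled ASGD (**Corollary 4.2**) | $L\tau_A$ | may vary, may be unbounded | yes | none |
| Multirate ASGD (**Theorem 4.4**) | $\le\min\{L\tau_A,\ L_{\max}\tau_{1/2}\}$ | may vary, bounded | no | $O(\log n)$ |

**Gathering Gradients.** Malenia SGD averages many gradients from every worker at a common point. It takes time

$$O\Big(\frac{\Delta L\sigma^2}{n\varepsilon^2}\tau_A+\frac{\Delta L}{\varepsilon}\tau_{\max}\Big),\tag{2}$$

and Tyurin and Richtárik (2023) prove a matching lower bound when only $F$ is assumed smooth. Ringleader ASGD uses a gradient table to avoid synchronization and attains (2) with $L'$ in place of $L$.

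**Rescaling Stepsizes.** Rescaled ASGD applies each gradient on arrival, with a stepsize proportional to $\tau_i$. Mahran et al. (2026) assume smooth local functions, bounded heterogeneity and *harmonic periods*: the times are fixed, and of any two, one is an integer multiple of the other. They prove the time complexity

$$O\Big(\frac{\Delta L\sigma^2}{n\varepsilon^2}\tau_A+\frac{\Delta L_{\max}\sqrt{\sigma^2+\zeta^2}}{\varepsilon^{3/2}}\frac{\tau_{\max}}{\tau_H}\tau_A+\frac{\Delta L_{\max}\rho}{\varepsilon}\frac{\tau_{\max}^2}{\tau_H}+\frac{\Delta L}{\varepsilon}\tau_{\max}\Big),\tag{3}$$

and leave more general timing as an open problem. Note that (3) diverges when a single worker becomes very fast.

**Slow Workers May Be Stale for Longer.** The lower bound behind (2) allows a few slow workers to carry all the curvature of $F$. Local smoothness limits this, because a fraction $q$ of the workers contributes a function that is $qL_{\max}$-smooth. An estimate of its gradient stays accurate over a long distance, so it can be averaged over a long time. The other workers can meanwhile refresh their estimates at their own pace.

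**Contributions and Insights.**

1. We analyze Rescaled ASGD under a condition on mean waiting times, which removes the need for harmonic periods. Our bound eliminates the factor $\tau_{\max}/\tau_H$ from (3) and replaces $\sigma^2$ by $\sigma^2/n$ in its second term (Theorem 4.1, Corollary 4.2).
2. For equal computation times we prove a matching lower bound for this method, including the $\varepsilon^{-3/2}$ term (Theorem 4.3).
3. We introduce Multirate ASGD, which improves the leading term of both (2) and (3) without bounded heterogeneity (Theorem 4.4).
4. We prove a lower bound for all zero-respecting methods that matches Theorem 4.4 up to $O(\log n)$, for all computation times and all ratios $L_{\max}/L$ (Theorem 4.5).

## 2 Problem Setup

Given a point $x$, worker $i$ returns a vector $g_i(x,\xi)$ computed from a fresh, independent sample $\xi$. All methods start at $x^0$. We use the functional assumptions of Mahran et al. (2026), with all constants read as upper bounds.

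**Assumption 2.1 (Stochastic Gradients).** For all $i$ and $x$, $\mathbb E\,g_i(x,\xi)=\nabla F_i(x)$ and $\mathbb E\|g_i(x,\xi)-\nabla F_i(x)\|^2\le\sigma^2$.

**Assumption 2.2 (Global Objective).** $F$ is $L$-smooth, that is, $\nabla F$ is $L$-Lipschitz. Moreover, $F(x^0)-\inf F\le\Delta$.

**Assumption 2.3 (Local Objectives).** Every $F_i$ is $L_{\max}$-smooth, where $L_{\max}\ge L>0$.

**Assumption 2.4 (Bounded Heterogeneity).** For all $i$ and $x$, $\|\nabla F_i(x)\|^2\le\zeta^2+\rho^2\|\nabla F(x)\|^2$.

Multirate ASGD does not need Assumption 2.4. We write $\kappa:=L_{\max}/L$ and $B:=\sigma^2/(n\varepsilon)$.

## 3 General Update Schedules and the Two Methods

A *job* $J$ is one gradient computation. It starts at time $s_J$, is delivered at time $t_J$, and has duration $d_J:=t_J-s_J>0$. Each worker runs jobs back to back from time $0$. Communication is instantaneous, and simultaneous deliveries are processed in order of worker index.

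The *schedule* is the collection of all delivery times. It may be random, but it is independent of the samples and is not affected by the method. Every bounded interval contains finitely many deliveries. Let $r_i(t)$ be the time from $t$ until the first delivery of worker $i$ strictly after $t$.

**Assumption 3.1 (Bounded Mean Waiting Times).** For every $i$ and every bounded stopping time $\theta$ of the schedule,
$$\mathbb E[r_i(\theta)\mid\text{schedule up to time }\theta]\le\tau_i.$$

**Assumption 3.2 (Bounded Computation Times).** Every job of worker $i$ has duration at most $\tau_i$.

Assumption 3.2 covers all fixed times, harmonic or not, and arbitrary variation below the bounds. It implies Assumption 3.1, which also covers independent exponential durations with means $\tau_i$. We list the slowest worker first, $\tau_1\ge\dots\ge\tau_n$, and set $\tau_{n+1}:=0$.

**Rescaled ASGD.** We scale each step by the measured duration of its job.

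> **Algorithm 1** (rate $\eta>0$). The server and all workers start at $x^0$. When job $J$ delivers a gradient $g_J$, the server sets $x\leftarrow x-\frac{\eta d_J}{n}g_J$. The delivering worker starts its next job at the new $x$.

For fixed times this is exactly the method of Mahran et al. (2026), whose parameter $\gamma$ equals $\eta\tau_{\max}/\tau_H$. We write $x(t)$ for the model after all deliveries up to time $t$.

**Multirate ASGD.** Partition the workers into groups $I_k$, and give each group a window length $H_k\ge\max_{i\in I_k}\tau_i$. Window $j\ge0$ of group $k$ is $[jH_k,(j+1)H_k)$. It has an accumulator $G_{k,j}$, initially zero.

> **Algorithm 2** (rate $\eta>0$, start-up time $T_0:=2\max_kH_k$).
>
> 1. A job of group $k$ that starts in window $j$ is evaluated at $x(jH_k)$.
> 2. On its delivery, the server adds $w_Jg_J/n$ to $G_{k,j}$, where
> $$w_J:=\frac{\min\{t_J,(j+1)H_k\}-s'_J}{H_k}.$$
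> Here $s'_J:=jH_k$ if $J$ is its worker's first job starting in this window, and $s'_J:=s_J$ otherwise.
> 3. The model stays at $x^0$ until time $T_0$. Afterwards it follows
> $$\dot x(t)=-\eta v(t),\qquad v(t):=\sum_kG_{k,\lfloor t/H_k\rfloor-2}.$$

Lemma B.5 shows that each accumulator is complete before it is used. Since $v$ changes only at window boundaries, step 3 is a sequence of ordinary gradient steps. No worker waits or is interrupted. The server keeps one snapshot and three accumulators per group.

We choose the groups as follows. Let

$$m:=\lfloor n/\kappa\rfloor,\qquad\beta:=\frac1n\sum_{i\le m}\sqrt{\tau_i}.$$

The workers $i>m$, if any, form one group with window length

$$h_i:=\tau_{m+1}+\frac{24B}{n}\sum_{j>m}\tau_j.\tag{4}$$

For $i\le m$, put

$$\hat h_i:=\tau_i+24B\min\{\beta\sqrt{\tau_i},\,\tau_A\},\tag{5}$$

and let $h_i$ be the smallest of the numbers $2^{-l}\hat h_1$, $l=0,\dots,\lceil\log_2n\rceil$, that is at least $\hat h_i$. Workers $i\le m$ with the same $h_i$ form a group with that window length. There are at most $\lceil\log_2n\rceil+2$ groups in total.

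## 4 Convergence Guarantees

We begin with Rescaled ASGD. All proofs are in Appendix B.

**Theorem 4.1 (Convergence under General Schedules).** Suppose Assumptions 2.1–2.4 and 3.1 hold, and let
$$0<\eta\le\frac1{20L_{\max}\max\{\rho\tau_A,\tau_Q\}}.$$
Then, for every $T>0$, Algorithm 1 satisfies
$$\frac1T\int_0^T\mathbb E\|\nabla F(x(t))\|^2\,dt\le\frac{7\Delta}{\eta T}+\frac{7\eta\tau_AL\sigma^2}{n}+505\,\eta^2\tau_A^2L_{\max}^2\Big(\zeta^2+\frac{\sigma^2}{n}\Big).$$

The output is the model at a uniformly random time in $[0,T]$. This time can be drawn in advance, so no iterate has to be stored.

**Corollary 4.2 (Time Complexity of Rescaled ASGD).** In the setting of Theorem 4.1, Algorithm 1 with a suitable $\eta$ finds an $\varepsilon$-stationary point in time $O(T_{\rm R})$, where
$$T_{\rm R}:=\frac{\Delta L\sigma^2}{n\varepsilon^2}\tau_A+\frac{\Delta L_{\max}\sqrt{\zeta^2+\sigma^2/n}}{\varepsilon^{3/2}}\tau_A+\frac{\Delta L_{\max}\rho}{\varepsilon}\tau_A+\frac{\Delta L_{\max}}{\varepsilon}\tau_Q.$$

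In the two middle terms, the contributions of $\zeta$, $\sigma$ and $\rho$ improve on (3) by the respective factors
$$\frac{\tau_{\max}}{\tau_H},\qquad\sqrt n\,\frac{\tau_{\max}}{\tau_H},\qquad\frac{\tau_{\max}^2}{\tau_H\tau_A}.$$
Each can be arbitrarily large. The last term of $T_{\rm R}$ is also covered by (3). Indeed, unless $x^0$ is already $\varepsilon$-stationary, the inequality $\|\nabla F(x^0)\|\le\zeta+\rho\|\nabla F(x^0)\|$ gives $1\le\rho+\zeta/\sqrt\varepsilon$. The last term is then at most the sum of the two middle terms of (3).

**The Remaining Terms Are Necessary.** For workers of equal speed, no choice of rate improves on Corollary 4.2.

**Theorem 4.3 (Tightness for Rescaled ASGD).** There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, let every job take exactly time $\tau$, and suppose
$$\rho+\frac{\zeta}{\sqrt\varepsilon}\ge C,\qquad\frac{\Delta L}{\varepsilon}\ge C\Big(n+\rho+\frac\zeta{\sqrt\varepsilon}\Big).$$
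For every $\eta>0$ there is a problem satisfying Assumptions 2.1–2.4 on which, almost surely, every iterate of Algorithm 1 up to time $cT_{\rm R}$ has $\|\nabla F\|^2=4\varepsilon$.

**Improving the Leading Term.** Define
$$\tau_\star:=\kappa\Big(\frac1n\sum_{i\le m}\sqrt{\tau_i}\Big)^2+\frac1n\sum_{i>m}\tau_i,\qquad\tau_\circ:=\frac\kappa n\sum_{i\le m}\tau_i+\tau_{m+1}.$$

**Theorem 4.4 (Time Complexity of Multirate ASGD).** Suppose Assumptions 2.1–2.3 and 3.2 hold. Run Algorithm 2 with the groups given by (4) and (5), and set
$$\eta:=\frac1{15L(\tau_\circ+24B\tau_\star)},\qquad T:=\frac{4\Delta}{\eta\varepsilon}.$$
Then the model at a uniformly random time in $[T_0,T_0+T]$ is $\varepsilon$-stationary, and
$$T_0+T=O\Big(\frac{\Delta L\sigma^2}{n\varepsilon^2}\tau_\star+\frac{\Delta L}{\varepsilon}\tau_\circ+\frac{\sigma^2}{n\varepsilon}\tau_A+\tau_{\max}\Big).\tag{6}$$
Moreover,
$$\tau_\star\le\min\{\tau_A,\kappa\tau_{1/2}\},\qquad\tau_\circ\le2\min\{\tau_{\max},\kappa\tau_A\}.\tag{7}$$

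We may assume $\varepsilon<2\Delta L$, since otherwise $x^0$ is $\varepsilon$-stationary. Hence (6) is never worse than (2) or (3), up to a constant. For $\kappa=O(1)$, it replaces $\tau_A$ by $\tau_{1/2}$ and $\tau_{\max}$ by $\tau_A$ in (2), at a start-up cost that does not depend on $\Delta$.

For example, let one worker have $\tau_1=n^2$ and all others $\tau_i=1$. Then $\tau_{1/2}\le4$ and $n\le\tau_A\le n+1$. If $\kappa=O(1)$ and $\varepsilon\le\Delta L/n$, then (6) is smaller than (2) by a factor of order $n$.

This does not contradict Tyurin and Richtárik (2023), whose function class places no bound on $L_{\max}$. Our last result is a lower bound for the class that does. A method is *zero-respecting* if its queries and output are supported on coordinates where some already delivered gradient is nonzero. Such a method may use unlimited memory, leave workers idle and abandon jobs. All methods in Table 1 are zero-respecting when $x^0=0$.

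**Theorem 4.5 (Lower Bound under Local Smoothness).** There is an absolute constant $c>0$ with the following property. Let each job of worker $i$ take exactly time $\tau_i$, let $\varepsilon\le c\Delta L/n$, and put $\ell_i:=\min\{L,\ iL_{\max}/n\}$. There is a problem with $x^0=0$ satisfying Assumptions 2.1–2.3 on which every zero-respecting method needs time at least
$$c\Big(\frac{\Delta\sigma^2}{n\varepsilon^2}\cdot\frac1n\sum_{i=1}^n\ell_i\tau_i+\frac\Delta\varepsilon\max_i\ell_i\tau_i\Big)\tag{8}$$
to output an $\varepsilon$-stationary point. The upper bound (6) exceeds (8) by at most a factor $O(1+\log n)$.

When $L_{\max}\ge nL$, every $\ell_i$ equals $L$, and (8) recovers the known lower bound matching (2).

## 5 Conclusion

Rescaled ASGD does not need a cyclic schedule, and its guarantee does not degrade when some workers are very fast. The arithmetic mean in its leading term is not optimal in general once the local functions are smooth. A logarithmic amount of server memory suffices to approach the optimal rate.

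Our results are theoretical, and several questions remain. A logarithmic gap separates Theorems 4.4 and 4.5. Theorem 4.3 covers only equal computation times and a constant rate. Multirate ASGD needs known bounds on the computation times, and its windows depend on $\kappa$ and $B$. We do not know whether its leading term can be reached with no extra memory.

## Appendix A. Related Work

**Time-Based Weights.** Fraboni et al. (2022) use weights proportional to computation times in asynchronous federated learning with convex losses. Xiang et al. (2024) multiply a client's update by the number of rounds since it last participated. Algorithm 1 uses the wall-clock version of that idea, and our contribution to it is the analysis. That analysis adapts the virtual iterates of Mania et al. (2017), Mishchenko et al. (2022) and Koloskova et al. (2022).

**Reusing Stale Gradients.** Sums of stale component gradients go back at least to Blatt et al. (2007). Evaluating some components less often than others underlies gradient sliding (Lan, 2016), lazy aggregation (Chen et al., 2018) and delayed multilevel Monte Carlo (Ishikawa, 2023). Algorithm 2 combines this principle with the per-worker averaging of Malenia SGD and Ringleader ASGD. To our knowledge, the window choice and the resulting time complexity are new.

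**Lower Bounds.** Theorem 4.5 uses the hard function of Carmon et al. (2020) and the oracle of Arjevani et al. (2023). Its waiting-time argument and its use of separate coordinate blocks follow Tyurin and Richtárik (2023). Method-specific lower bounds in the spirit of Theorem 4.3 appear in Drori and Shamir (2020) and Safran and Shamir (2020).

Tyurin (2026) shows that first- and second-order similarity do not remove the arithmetic mean for strongly convex problems. Expressed through gradient norms, his quadratic example requires time $\Omega(\sigma^2\tau_A/(n\varepsilon))$ for small $\varepsilon$. This agrees with the third term of (6).

## Appendix B. Proofs

### B.1 Preliminaries

**Notation.** If job $J$ of worker $i$ is evaluated at $y_J$, we write $p_J:=\nabla F_i(y_J)$ and $e_J:=g_J-p_J$. For a process $u$ on the time interval of length $T$ under consideration, let
$$\|u\|_T:=\Big(\frac1T\int\mathbb E\|u(t)\|^2dt\Big)^{1/2}.$$

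**Standard Facts.** Condition on the schedule. In order of delivery, the $e_J$ are martingale differences with conditional second moments at most $\sigma^2$. For coefficients $c_J$ determined by the schedule, this gives
$$\mathbb E\Big[\Big\|\sum_Jc_Je_J\Big\|^2\,\Big|\,\text{schedule}\Big]\le\sigma^2\sum_Jc_J^2.\tag{N}$$
Along any path with $\dot z=-\eta v$,
$$\frac d{dt}F(z)=-\frac\eta2\Big(\|\nabla F(z)\|^2+\|v\|^2-\|v-\nabla F(z)\|^2\Big).\tag{D}$$

Call a quantity *known at time $\theta$* if it is a function of all the samples and of the schedule up to $\theta$. Call a process *adapted* if its value at each time $t$ is known at $t$. The schedule is independent of the samples, so Assumption 3.1 gives
$$\mathbb E[r_i(\theta)X]\le\tau_i\,\mathbb EX\tag{R}$$
for every bounded stopping time $\theta$ and every $X\ge0$ known at $\theta$.

**Proof Outline.** For Theorem 4.1 we follow a virtual iterate that applies the mean of each gradient continuously during its job, and applies the noise at delivery. Section B.2 bounds its distance to the workers' models, and Section B.3 completes the argument. Sections B.4–B.6 prove the other theorems.

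### B.2 Auxiliary Results

This subsection concerns Algorithm 1 on $[0,T]$ under the assumptions of Theorem 4.1. We cut off every job still running at $T$ and treat it as delivered at $T$. This leaves the run on $[0,T)$ unchanged and replaces $r_i(t)$ by $\min\{r_i(t),T-t\}$, so (R) remains valid. The end of the $l$-th job of a worker is now a bounded stopping time. Sums over jobs include only those starting before $T$.

Let $s_i(t)$, $y_i(t)$ and $p_i(t)$ be the start time, query point and mean gradient of the job that worker $i$ runs at time $t$. Define
$$\bar p:=\frac1n\sum_ip_i,\qquad(\mathcal I_iu)(t):=\int_{s_i(t)}^tu(s)\,ds,\qquad z(t):=x^0-\eta\int_0^t\bar p(s)\,ds-\frac\eta n\sum_{t_J\le t}d_Je_J.$$
The jobs of worker $j$ delivered by time $t$ tile $[0,s_j(t))$. Hence
$$x-z=\frac\eta n\sum_j\mathcal I_jp_j.\tag{9}$$

All norms below are finite. To see this, condition on the schedule and let $M_k$ be the largest $L^2$ distance from $x^0$ among the first $k$ iterates. A step of size $\gamma_k$ gives $M_{k+1}\le M_k+\gamma_k(C_0+L_{\max}M_k)$, where $C_0:=\sigma+\max_i\|\nabla F_i(x^0)\|$. The stepsizes sum to $\eta T$, so $C_0+L_{\max}M_k\le C_0e^{\eta L_{\max}T}$ for every schedule.

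**Lemma B.1 (A Hardy Inequality).** If $u$ is adapted and $\|u\|_T<\infty$, then $\|\mathcal I_iu\|_T\le2\tau_i\|u\|_T$.

*Proof.* Let $U:=\mathcal I_iu$, so that $\|U\|_T\le T\|u\|_T<\infty$. Since $U$ vanishes at the start of each job,
$$\|U(t)\|^2\le2\int_{s_i(t)}^t\|U(s)\|\,\|u(s)\|\,ds.$$
Integrate over $t$ and exchange the integrals. By (R) and Cauchy–Schwarz,
$$\|U\|_T^2\le\frac2T\int_0^T\mathbb E\big[r_i(s)\|U(s)\|\|u(s)\|\big]ds\le2\tau_i\|U\|_T\|u\|_T.\qquad\blacksquare$$

**Lemma B.2 (Job Moments).** Let $\varphi\ge0$ be adapted, with constant value $\varphi_J$ on each job $J$ of worker $j$. Summing over these jobs,
$$\mathbb E\sum_Jd_J^2\varphi_J\le2\tau_j\,\mathbb E\int_0^T\varphi,\qquad\mathbb E\sum_Jd_J^3\varphi_J\le6\tau_j^2\,\mathbb E\int_0^T\varphi.$$

*Proof.* Let $a_j(t):=t-s_j(t)$, which is adapted. Over a job $J$, both $r_j$ and $a_j$ integrate to $d_J^2/2$, and $r_ja_j$ integrates to $d_J^3/6$. Thus $\sum d_J^2\varphi_J=2\int r_j\varphi$, and (R) gives the first claim. The second follows from the first, because
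$$\mathbb E\sum d_J^3\varphi_J=6\,\mathbb E\int r_ja_j\varphi\le6\tau_j\,\mathbb E\int a_j\varphi=3\tau_j\,\mathbb E\sum d_J^2\varphi_J.\qquad\blacksquare$$

Taking $\varphi=1$ and summing over all workers gives
$$\mathbb E\sum_Jd_J^2\le2n\tau_AT.\tag{10}$$
We now set
$$S:=\|\nabla F(z)\|_T,\qquad P:=\|\bar p\|_T,\qquad\delta_i:=\|y_i-z\|_T,\qquad D:=L_{\max}\Big(\frac1n\sum_i\delta_i^2\Big)^{1/2}.$$

**Lemma B.3 (Descent).** We have $S^2+P^2\le E_0+D^2$, where $E_0:=\dfrac{2\Delta}{\eta T}+\dfrac{2\eta\tau_AL\sigma^2}{n}$.

*Proof.* Between deliveries, (D) holds with $v=\bar p$. At the delivery of $J$, the path $z$ jumps by $-\eta d_Je_J/n$. Given the schedule, its value before this jump depends only on samples processed earlier. By $L$-smoothness, the jump raises $F(z)$ by at most $L\eta^2d_J^2\sigma^2/(2n^2)$ in conditional expectation. Summing and using (10),
$$-\Delta\le-\frac{\eta T}2\big(S^2+P^2-\|\bar p-\nabla F(z)\|_T^2\big)+\frac{L\eta^2\sigma^2\tau_AT}{n}.$$
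Finally, $\|\bar p-\nabla F(z)\|_T\le\frac{L_{\max}}n\sum_i\delta_i\le D$. $\blacksquare$

**Lemma B.4 (Staleness).** For every $i$,
$$\delta_i\le2\eta\tau_iP+\frac\eta n\sum_j\big(\sqrt6\,\tau_j+\sqrt{2\tau_i\tau_j}\big)\|p_j\|_T+\eta\sigma\sqrt{\frac{2\tau_i\tau_A}n}.$$

*Proof.* Let $\mathcal A_i(t)$ be the set of jobs whose updates are contained in $y_i(t)$. Worker $i$ reads the model at time $t_J+r_i(t_J)$. So, for $t<T$,
$$J\notin\mathcal A_i(t)\quad\Longrightarrow\quad t<t_J+r_i(t_J).\tag{11}$$
Let $J(j)$ be the first job of worker $j$ outside $\mathcal A_i(t)$. It satisfies $s_{J(j)}\le s_i(t)\le t_{J(j)}$, and the earlier jobs of worker $j$ tile $[0,s_{J(j)})$. Therefore
$$y_i-z=\eta\,\mathcal I_i\bar p+\frac\eta n\sum_jQ_j+\frac\eta nN,$$
where
$$Q_j(t):=\big(s_i(t)-s_{J(j)}\big)p_{J(j)},\qquad N(t):=\sum_{J\notin\mathcal A_i(t),\ t_J\le t}d_Je_J.$$
Lemma B.1 bounds the norm of the first term by $2\eta\tau_iP$.

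By (11), a job $J$ of worker $j$ can equal $J(j)$ only for $t\in[s_J,t_J+r_i(t_J))$. At such times $\|Q_j(t)\|\le d_J\|p_J\|$. Applying (R) at $t_J$ and then Lemma B.2, with the sum taken over the jobs of worker $j$,
$$\|Q_j\|_T^2\le\frac1T\,\mathbb E\sum_Jd_J^2\|p_J\|^2\big(d_J+r_i(t_J)\big)\le(6\tau_j^2+2\tau_i\tau_j)\|p_j\|_T^2.$$

Similarly, a job $J$ appears in $N(t)$ only for $t\in[t_J,t_J+r_i(t_J))$. By (N), (R) and (10),
$$\|N\|_T^2\le\frac{\sigma^2}T\,\mathbb E\sum_Jd_J^2\,r_i(t_J)\le2n\sigma^2\tau_i\tau_A.$$
The triangle inequality completes the proof. $\blacksquare$

### B.3 Proof of Theorem 4.1 and Corollary 4.2

Put
$$\mu:=\eta L_{\max}\tau_A,\qquad\lambda:=\eta L_{\max}\tau_Q,\qquad\Gamma:=\zeta+\rho S,\qquad V:=\zeta+\sigma/\sqrt n.$$
The condition on $\eta$ says that $\lambda\le1/20$ and $\mu\rho\le1/20$.

Assumptions 2.3 and 2.4 give $\|p_j\|_T\le\Gamma+L_{\max}\delta_j$. By Cauchy–Schwarz,
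$$\frac1n\sum_j\tau_j\|p_j\|_T\le\tau_A\Gamma+\tau_QD,\qquad\frac1n\sum_j\sqrt{\tau_j}\,\|p_j\|_T\le\sqrt{\tau_A}\,(\Gamma+D).\tag{12}$$
Take the root mean square over $i$ in Lemma B.4. Using (12), $\tau_A\le\tau_Q$ and $\sqrt6+\sqrt2\le4$, we get
$$D\le2\lambda P+4\mu\Gamma+4\lambda D+\sqrt2\,\mu\sigma/\sqrt n.$$
Rearranging yields
$$D\le\tfrac18P+\tfrac14S+5\mu V.\tag{13}$$
Hence $D^2\le\frac3{16}(S^2+P^2)+75\mu^2V^2$, and Lemma B.3 gives
$$S^2+P^2\le\tfrac{16}{13}\big(E_0+75\mu^2V^2\big).$$

It remains to pass from $z$ to $x$. By (9), Lemma B.1, (12) and (13),
$$\|\nabla F(x)\|_T\le S+2\mu\Gamma+2\lambda D\le\tfrac98S+\tfrac1{80}P+\tfrac52\mu V.$$
Squaring,
$$\|\nabla F(x)\|_T^2\le2.6\,(S^2+P^2)+12.5\,\mu^2V^2\le3.2\,E_0+252.5\,\mu^2V^2.$$
Since $V^2\le2(\zeta^2+\sigma^2/n)$, the theorem follows.

For the corollary, choose
$$\eta=\min\Big\{\frac{n\varepsilon}{21\tau_AL\sigma^2},\ \frac{\sqrt\varepsilon}{39\tau_AL_{\max}\sqrt{\zeta^2+\sigma^2/n}},\ \frac1{20L_{\max}\max\{\rho\tau_A,\tau_Q\}}\Big\},\qquad T=\frac{21\Delta}{\eta\varepsilon}.$$
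Each of the three terms in the theorem is at most $\varepsilon/3$, and $T=O(T_{\rm R})$. $\blacksquare$

### B.4 Proof of Theorem 4.3

Set
$$a:=2\sqrt\varepsilon,\qquad G:=\max\{\zeta,\rho a\},\qquad M:=\max\{G,\sigma/\sqrt n\},\qquad\alpha:=\eta\tau,\qquad\gamma:=\alpha/n.$$
Let $K\ge1$ be a large absolute constant, fixed in Case 3, and take $C:=\max\{3K,64\pi\}$. The hypotheses give
$$G\ge Ka,\qquad\Delta L\ge16\pi(na^2+Ga).\tag{14}$$
Every problem below satisfies $\|\nabla F\|\le a$ and $\|\nabla F_i\|\le(G/a)\|\nabla F\|$ everywhere. These inequalities imply Assumption 2.4, both when $G=\zeta$ and when $G=\rho a$.

Number the iterates $x_0=x^0,x_1,\dots$. Update $k$ has stepsize $\gamma$, comes from worker $i\equiv k\pmod n$, and uses a gradient at $x_{\max\{k-n,0\}}$.

We use a ramp $\phi:\mathbb R\to\mathbb R$. Its derivative equals $a$ on $[-\Delta/(2a),\infty)$, falls linearly to $0$ over the adjacent interval of length $2a/L$, and is zero further left. Thus $\phi$ is $L/2$-smooth and $\phi(0)-\inf\phi=\Delta/2+a^2/L\le\Delta$. Finally, let $p:=a^2/(a^2+\sigma^2)$.

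**Case 1: $\gamma\ge2\pi p/L$.** Let
$$N:=\Big\lfloor\frac{\gamma L}{2\pi p}\Big\rfloor,\qquad\nu:=\frac{2\pi Np}{\gamma a}\in\Big[\frac L{2a},\frac La\Big].$$
Take $x^0=0$, $F_i(u)=F(u)=(a/\nu)\sin(\nu u)$, and $g_i(u,\xi)=\xi F'(u)/p$ with $\xi\sim\mathrm{Bernoulli}(p)$. This function is $L$-smooth, and its initial gap is at most $2a^2/L\le\Delta$. The variance is at most $a^2(1-p)/p=\sigma^2$.

By induction, every step has length $0$ or $\gamma a/p=2\pi N/\nu$, a whole number of periods. Hence $F'=a$ at all iterates.

**Case 2: $\gamma<2\pi p/L$ and $\alpha<K^2a/(L_{\max}M)$.** Take $x^0=0$ and $F_i=\phi$, with exact gradients. By time $t$ the model has moved at most $\eta ta$. The gradient therefore equals $a$ until time
$$\frac{\Delta\tau}{8\varepsilon\alpha}\ge\frac{\Delta\tau}{8\varepsilon}\max\Big\{\frac{L\sigma^2}{2\pi na^2},\ \frac{L_{\max}M}{K^2a}\Big\}.$$
Since $M\ge\max\{a,\rho a,\zeta,\sigma/\sqrt n\}$, this is at least $cT_{\rm R}$.

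**Case 3: $\gamma<2\pi p/L$ and $\alpha\ge K^2a/(L_{\max}M)$.** We add a variable $v$ that acts as a clock and records which worker has just read the model. The local functions use it to hide the slope of $\phi$ from that worker.

Let $R:=\max\{\alpha a,Ka/L_{\max}\}$ and $A:=\max\{2R,G/L_{\max}\}$. The case conditions imply $\alpha<2\pi n/L$. Together with (14), they give
$$\frac R\alpha\le\frac MK,\qquad2A\le\frac{8\pi(na+G)}L\le\frac\Delta{2a}.\tag{15}$$
Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For $x=(u,v)$ with $u\in\mathbb R$, define
$$F_i(x):=\phi(u)-a\,u\,\chi(u/R)\,\psi_i(v/R)+\langle c_i,v\rangle\,\chi(\|x\|/A),$$
and start at $u_0=0$. We choose $\psi_i$, $c_i$, $v_0$ and the noise so that the following hold.

- **(a)** We have $\sum_i\psi_i=0$, $\sum_ic_i=0$ and $\|c_i\|\le2\pi G/K$. The functions $\psi_i$, their gradients and their Hessians are bounded in norm by an absolute constant.
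- **(b)** Suppose $v$ is moved only by the vectors $c_i$ and the noise. Then $\psi_i(v_k/R)=\cos(2\pi(k-i)/n)$ for all $k$ and $i$, and $\nabla\psi_i(v_k/R)=0$ when $k\equiv i\pmod n$.

*A deterministic clock, if $M=G$.* Use exact gradients, $v\in\mathbb R^2$ and $\omega_k:=(\cos\frac{2\pi k}n,\sin\frac{2\pi k}n)$. Set
$$v_0:=R\omega_0,\qquad c_i:=\frac R\gamma(\omega_{i-1}-\omega_i),\qquad\psi_i(v):=\langle v,\omega_i\rangle e^{(1-\|v\|^2)/2}.$$
Then $\sum_i\omega_i=0$ and $\|c_i\|\le2\pi R/\alpha\le2\pi G/K$, which gives (a). Also $v_k=R\omega_k$ and $\nabla\psi_i(\omega_i)=0$, which gives (b).

*A stochastic clock, if $M>G$.* Use $v\in\mathbb R^n$, $v_0=0$ and $c_i=0$. Worker $i$ adds noise $\pm R/(\gamma\sqrt n)$, with a fair random sign, to coordinate $i$ of its $v$-gradient. The variance is $nR^2/\alpha^2\le\sigma^2$ by (15). With $\omega:=e^{\pi\sqrt{-1}/n}$, set
$$b_j:=\frac{\omega^{j-1}-\omega^j}2,\qquad Z(v):=\sum_{j=1}^nb_j\cos\big(\pi\sqrt n\,v^{(j)}\big),\qquad\psi_i:=\operatorname{Re}\big(\omega^{-2i}Z^2\big).$$
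Since $|b_j|\le\pi/(2n)$, we have $|Z|\le\pi/2$, $\|\nabla Z\|\le\pi^2/2$ and $\|\nabla^2Z\|\le\pi^3/2$. Together with $\sum_i\omega^{-2i}=0$, this gives (a).

For (b), the points $v_k/R$ lie in $n^{-1/2}\mathbb Z^n$, where $\nabla Z=0$. Update $k=qn+i$ changes the $i$-th cosine from $(-1)^q$ to $(-1)^{q+1}$, whichever sign is drawn. It therefore changes $Z$ by $-2(-1)^qb_i=\omega^k-\omega^{k-1}$. Since $Z(0)=1$, we obtain $Z(v_k/R)=\omega^k$, and (b) follows.

*The assumptions hold.* By (a), $F(x)=\phi(u)$. The difference $F_i-F$ has gradient of norm $O(a+G/K)=O(G/K)$. Its Hessian has norm $O(a/R+G/(KA))=O(L_{\max}/K)$. For a large enough absolute constant $K$, each $F_i$ is therefore $L_{\max}$-smooth with $\|\nabla F_i\|\le G$. Moreover, $F_i-F$ is supported in $\{|u|\le2A\}$, where $\|\nabla F\|=a$ by (15). Thus $\|\nabla F_i\|\le(G/a)\|\nabla F\|$ everywhere.

*The iterates are trapped.* We show by induction that $u_k\in[-\alpha a,0]$ and that $v_k$ follows the clock. At such points $\chi(u/R)=1$ and $\chi'(u/R)=0$. For the deterministic clock, also $\|x\|\le\sqrt2R<A$. Hence
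$$\partial_uF_i=a\big(1-\psi_i(v/R)\big),\qquad\nabla_vF_i=c_i-\frac{au}R\nabla\psi_i(v/R).$$
The first $n$ gradients are evaluated at $x_0$, where $u=0$, so they move $v$ as in (b). They decrease $u$ by the nonnegative amounts $\gamma a(1-\cos(2\pi i/n))$, which sum to $\alpha a$.

Every later gradient of worker $i$ is evaluated at some $x_k$ with $k\equiv i\pmod n$. There (b) gives $\partial_uF_i=0$ and $\nabla_vF_i=c_i$. This completes the induction, and $\|\nabla F(x_k)\|=a$ for all $k$. $\blacksquare$

### B.5 Proof of Theorem 4.4

**Lemma B.5 (Window Weights).** Fix a worker $i$ and a window $[b,b+H)$ of its group. Under Assumption 3.2, the jobs of worker $i$ that start in this window are delivered before $b+2H$. Their weights satisfy $\sum_Jw_J=1$ and $\sum_Jw_J^2\le2\tau_i/H$.

*Proof.* Consecutive start times differ by at most $\tau_i\le H$, so the first such job exists and starts before $b+\tau_i$. The last one ends in $[b+H,b+2H)$. The numerators of the weights telescope to $H$, and each lies in $(0,2\tau_i]$. $\blacksquare$

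In this subsection, $\|\cdot\|_T$ refers to $[T_0,T_0+T]$. Let $\Phi_k:=\frac1n\sum_{i\in I_k}F_i$, and let $t_k:=(\lfloor t/H_k\rfloor-2)H_k$, which lies in $(t-3H_k,t]$. By Lemma B.5, for $t\ge T_0$,
$$v(t)-\nabla F(x(t))=\underbrace{\sum_k\big[\nabla\Phi_k(x(t_k))-\nabla\Phi_k(x(t))\big]}_{=:\,b(t)}+\underbrace{\frac1n\sum_Jw_Je_J}_{=:\,\nu(t)}.$$
The last sum runs over the jobs in the accumulators used at time $t$.

**Noise.** If $B=0$, then $\nu=0$. Otherwise (5) gives, for $i\le m$,
$$\frac{\tau_i}{h_i}\le\frac1{24B}\Big(\frac{\sqrt{\tau_i}}\beta+\frac{\tau_i}{\tau_A}\Big),$$
and (4) gives $\frac1n\sum_{i>m}\tau_i/h_i\le1/(24B)$. Thus $\frac1n\sum_i\tau_i/h_i\le1/(8B)$. By (N) and Lemma B.5,
$$\mathbb E\|\nu(t)\|^2\le\frac{2\sigma^2}{n^2}\sum_i\frac{\tau_i}{h_i}\le\frac\varepsilon4.\tag{16}$$

**Bias.** For a group of workers $i\le m$, the function $\Phi_k$ is smooth with constant $\Lambda_k:=|I_k|L_{\max}/n$. For the group of workers $i>m$, we have $\Phi_k=F-\frac1n\sum_{i\le m}F_i$. Since $mL_{\max}/n\le L$, it is smooth with constant $\Lambda_k:=2L$.

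The rounding rule gives $h_i\le2\hat h_i+\hat h_1/n$ for $i\le m$. Hence
$$\frac1n\sum_{i\le m}h_i\le\frac3n\sum_{i\le m}\hat h_i\le3\Big(\frac1n\sum_{i\le m}\tau_i+24B\beta^2\Big).$$
Combining this with (4),
$$\sum_k\Lambda_kH_k\le3L(\tau_\circ+24B\tau_\star)=\frac1{5\eta}.$$
Set $v(t):=0$ for $t<T_0$. Then
$$\|b(t)\|\le\eta\sum_k\Lambda_k\int_0^{3H_k}\|v(t-s)\|\,ds,$$
and $\|v(\cdot-s)\|_T\le\|v\|_T$ for all $s\ge0$. The norm $\|v\|_T$ is finite, by induction over the finitely many windows. Minkowski's inequality gives
$$\|b\|_T\le3\eta\sum_k\Lambda_kH_k\,\|v\|_T\le\tfrac35\|v\|_T.\tag{17}$$

**Descent.** The identity (D) holds along every sample path, so it requires no independence between $\nu(t)$ and $x(t)$. Integrating it and using (16) and (17),
$$\|\nabla F(x)\|_T^2+\|v\|_T^2\le\frac{2\Delta}{\eta T}+2\|\nu\|_T^2+2\|b\|_T^2\le\varepsilon+\tfrac{18}{25}\|v\|_T^2.$$
Thus $\|\nabla F(x)\|_T^2\le\varepsilon$. The bound (6) follows from
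$$T=\frac{60\Delta L}\varepsilon(\tau_\circ+24B\tau_\star),\qquad T_0\le2\tau_{\max}+48B\tau_A.$$

**Comparison of the means.** Since $\kappa m\le n$, Cauchy–Schwarz gives $\kappa\beta^2\le\frac1n\sum_{i\le m}\tau_i$. Hence $\tau_\star\le\tau_A$. The inequality $\kappa m\le n$ also gives $\tau_\circ\le2\tau_{\max}$.

For $i>m$ we have $n/i<\kappa$. Because the times are sorted, $\tau_i\le\kappa\tau_A$ and $\sqrt{\tau_i}\le\kappa\sqrt{\tau_{1/2}}$ for these $i$. The first inequality gives $\tau_\circ\le2\kappa\tau_A$. The second, together with $\beta\le\sqrt{\tau_{1/2}}$, gives
$$\tau_\star\le\kappa\sqrt{\tau_{1/2}}\Big(\beta+\frac1n\sum_{i>m}\sqrt{\tau_i}\Big)=\kappa\tau_{1/2}.\qquad\blacksquare$$

### B.6 Proof of Theorem 4.5

We use the following published construction.

**Lemma B.6 (Arjevani et al., 2023, Lemmas 2 and 3 and equation (17)).** For every integer $N\ge1$ there is a $152$-smooth function $f_N:\mathbb R^N\to\mathbb R$ with $f_N(0)-\inf f_N\le12N$, such that $\|\nabla f_N(x)\|>1$ whenever the last coordinate of $x$ is zero. For every $p\in(0,1]$, its gradient has an unbiased estimator $\hat g(x,\xi)$, with $\xi\sim\mathrm{Bernoulli}(p)$, of variance at most $23^2(1-p)/p$. If $x$ is supported on the first $k$ coordinates, then $\hat g(x,\xi)$ is supported on the first $k+\xi$.

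**The problem.** Let $j$ range over the powers of two in $\{1,\dots,n\}$. The classes $C_j:=\{i:j/2<i\le j\}$ are disjoint and have sizes $n_j=\lceil j/2\rceil$. Each worker in $C_j$ needs time at least $\tau_j$ per job.

Fix weights $q_j\ge0$ with sum one. For each $j$ with $q_j>0$, introduce a separate block of variables $x^{(j)}\in\mathbb R^{N_j}$, and set
$$N_j:=\Big\lfloor\frac{\Delta\ell_j}{14592\,\varepsilon}\Big\rfloor,\qquad b_j:=2\sqrt{q_j\varepsilon},\qquad\lambda_j:=\frac{304\,b_j}{\ell_j},\qquad\frac1{p_j}:=1+\frac{n_j^2B}{2116\,nq_j}.$$
Since $\ell_j\ge L/n$, we have $N_j\ge1$ when $c$ is small. The function
$$\phi_j(x):=b_j\lambda_jf_{N_j}\big(x^{(j)}/\lambda_j\big)$$
is $\ell_j/2$-smooth and has initial gap at most $12N_jb_j\lambda_j\le q_j\Delta$.

Give each worker in $C_j$ the function $F_i:=(n/n_j)\phi_j$ and the estimator $(n/n_j)b_j\,\hat g(x^{(j)}/\lambda_j,\xi)$ with parameter $p_j$. All remaining workers hold the zero function and return zero.

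Then $F=\sum_j\phi_j$ has initial gap at most $\Delta$, and it is $L$-smooth because the blocks are disjoint. Each $F_i$ is smooth with constant at most $n\ell_j/j\le L_{\max}$. The choice of $p_j$ makes the variance at most $\sigma^2$.

**Progress in one block.** Let $\theta_0:=0$. Let $\theta_k$ be the first time a delivered gradient is nonzero at some position $\ge k$ of block $j$. The job delivered at $\theta_{k+1}$ that reveals the next position must belong to a worker in $C_j$, start no earlier than $\theta_k$, and have $\xi=1$. Put
$$u_j:=\tau_j\max\Big\{1,\frac1{2n_jp_j}\Big\}.$$
Consider the jobs of $C_j$ that start at or after $\theta_k$ and end before $\theta_k+u_j$. There are none if $u_j=\tau_j$. Otherwise there are at most $n_ju_j/\tau_j=1/(2p_j)$. Their samples are independent of the history up to $\theta_k$. By a union bound, $\theta_{k+1}\ge\theta_k+u_j$ with probability at least $1/2$. This inequality holds trivially if $\theta_k=\infty$.

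The number of $k\in\{0,\dots,N_j-1\}$ for which it holds is at most $N_j$ and has mean at least $N_j/2$. It is therefore at least $N_j/4$ with probability at least $1/3$. On that event, any output $\bar x$ produced before time $N_ju_j/4$ vanishes in the last coordinate of block $j$. Thus
$$\mathbb E\|\nabla\phi_j(\bar x)\|^2\ge b_j^2/3>q_j\varepsilon.$$
Summing over the blocks, an $\varepsilon$-stationary point requires time at least
$$\min_{j:\,q_j>0}\frac{N_ju_j}4\ \ge\ c'\,\frac\Delta\varepsilon\min_{j:\,q_j>0}\ell_j\tau_j\Big(1+\frac{jB}{nq_j}\Big),\tag{18}$$
where $c'>0$ is an absolute constant.

**Choice of the weights.** For $j\le i<2j$ we have $\ell_i\tau_i\le2\ell_j\tau_j$. If all weight is placed on the $j$ that maximizes $\ell_j\tau_j$, then (18) is at least
$$\frac{c'\Delta}{2\varepsilon}\max_i\ell_i\tau_i.$$
If instead $q_j$ is proportional to $j\ell_j\tau_j$, then (18) is at least
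$$\frac{c'\Delta B}{\varepsilon n}\sum_jj\ell_j\tau_j\ge\frac{c'\Delta B}{2\varepsilon}\cdot\frac1n\sum_{i=1}^n\ell_i\tau_i.$$
The better of these two choices proves (8).

**Comparison with the upper bound.** We have $\ell_i=iL_{\max}/n$ for $i\le m$ and $\ell_i=L$ for $i>m$. By Cauchy–Schwarz,
$$\Big(\sum_{i\le m}\sqrt{\tau_i}\Big)^2\le(1+\log n)\sum_{i\le m}i\tau_i.$$
It follows that
$$L\tau_\star\le(1+\log n)\,\frac1n\sum_i\ell_i\tau_i,\qquad L\tau_\circ=\sum_{i\le m}\frac{\ell_i\tau_i}i+L\tau_{m+1}\le(2+\log n)\max_i\ell_i\tau_i.$$
Finally, $\Delta\ell_i/\varepsilon\ge1$ for every $i$. The start-up terms $B\tau_A$ and $\tau_{\max}$ in (6) are therefore at most the first and second terms, respectively, inside the parentheses in (8). $\blacksquare$
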